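# A Short Proof of the Stability of Generalization Bounds for the Gibbs Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Maurer, Mirzaei and Pontil bound the generalization error of an approximate Gibbs sampler by training errors observed at finitely many higher temperatures. This paper gives a short proof of their theorem from the inequalities of Jensen, Markov and Pinsker. The sum of training errors is treated as a variational bound on the partition function. Its error is then at most the sum of the samplers' relative entropies, with no boundedness, Lipschitz or log-Sobolev assumption. The original estimates are recovered without optimal transport. Two auxiliary clauses of the original statement are false as printed. We give counterexamples and prove corrected versions.

## 1 Introduction

An overparameterized model can fit random labels as well as true ones, so its final training error says little about its test error. Maurer, Mirzaei and Pontil (2025), cited below as MMP, show that for the Gibbs algorithm the missing information can be read from training errors at higher temperatures. Their main result (Theorem 4.5, with the error estimates of their Lemma 4.4) allows every Gibbs posterior involved to be replaced by an approximation, such as the output of Langevin Monte Carlo.

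Their proof writes the log-partition function as an integral, shows by a second differentiation that the integrand is monotone, and passes to a Riemann sum. The terms of this sum are then perturbed, which for Lipschitz losses uses Kantorovich–Rubinstein duality and the Otto–Villani theorem. The single-draw bound in relative entropy requires a separate, perturbed proof of the PAC-Bayesian theorem. We make three contributions.

- We give a self-contained proof that dispenses with the monotonicity argument, both transport theorems and the perturbed PAC-Bayesian argument.
- The proof gives more. The discretized bound is stable for every nonnegative loss, and the single-draw bound does not need exponentially accurate sampling.
- We correct two clauses that cannot be proved as printed. The estimate for Lipschitz losses lacks a square root. In the single-draw bound in relative entropy, the exponential moment must in general be increased by $1/2$, and this constant is optimal. For nonnegative test functions and confidence parameter $\delta\le 1/2$ we prove that clause exactly as printed. Everything else is proved unchanged.

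The idea is to write the partition function as a product of ratios and to apply Jensen's inequality once to each. If $\nu_k$ approximates the Gibbs posterior $G_{\beta_k}$ and $\hat L$ is the training error, then

$$
-\ln \frac{Z_{\beta_{k+1}}}{Z_{\beta_k}}\le(\beta_{k+1}-\beta_k)\,\mathbb E_{\nu_k}[\hat L]+\mathrm{KL}(\nu_k,G_{\beta_k}).
$$

The left side telescopes, and the right side already involves the approximate sampler. In words:

*One inequality accounts for both the discretization of temperature and the error of sampling.*

Following a discussion of earlier work, Section 2 fixes notation, Section 3 bounds the partition function, and Section 4 proves the theorem. The counterexamples are in the appendix and play no part in the proof.

### 1.1 Related literature

The closest work is MMP, whose proof is the only one of the full theorem that we know. The single-draw PAC-Bayesian bound goes back to Blanchard and Fleuret (2007) and Catoni (2007), with a general form in Rivasplata et al. (2020). The variable $Y$ of Section 4 is the one used by Maurer (2025) and MMP. Our treatment of the posterior mean and of the Rényi divergence is this standard argument, and we claim no novelty for it.

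The integral formula for the log-partition function is thermodynamic integration (Kirkwood, 1935). Ujváry et al. (2023) use it to evaluate PAC-Bayesian bounds. Masrani et al. (2019) and Brekelmans et al. (2020) interpret its Riemann sums, taken with exact tempered distributions, as variational bounds. Telescoping products of partition functions are familiar from annealed importance sampling (Neal, 2001), and Zimmermann et al. (2021) use one variational objective at each level of annealing. We apply these ideas to the error term of MMP.

For Lipschitz losses we use Herbst's argument (see Boucheron et al., 2013), combined with a change of measure as in Bobkov and Götze (1999). Transferring a bad event between nearby distributions is also standard; see Dwork et al. (2015) and Liu et al. (2026). Dziugaite and Roy (2018) mention such a transfer for approximately sampled priors.

## 2 The change of measure

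We follow the notation of MMP. The sample is $\mathbf x\sim\mu^n$, with values in $\mathcal X^n$. The hypothesis space $\mathcal H$ carries a prior probability $\pi$. The loss is $\ell:\mathcal H\times\mathcal X\to[0,\infty)$, and $\hat L(h,\mathbf x)=\frac1n\sum_i\ell(h,x_i)$. A stochastic algorithm is a probability kernel $\mathbf x\mapsto\nu(\mathbf x)$ into $\mathcal H$.

All functions are measurable. Expectations of $\hat L$ and of the test function $F$ under the approximating algorithms are taken to be finite where they occur in a statement, so that the expressions are defined. We often suppress $\mathbf x$.

For probability measures $\rho\ll G$ put
$$\mathrm{KL}(\rho,G)=\mathbb E_\rho\Big[\ln\frac{d\rho}{dG}\Big],\qquad R_\infty(\rho,G)=\sup\ln\frac{d\rho}{dG}.$$
Both are infinite if $\rho\not\ll G$. Pinsker's inequality (see Boucheron et al., 2013) states that for every event $B$
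$$|\rho(B)-G(B)|\le\sqrt{\mathrm{KL}(\rho,G)/2}.\tag{1}$$

We also use the variational inequality of Gibbs and Donsker–Varadhan: for $\rho$-integrable $\phi$,
$$\mathbb E_\rho[\phi]\le \mathrm{KL}(\rho,G)+\ln\mathbb E_G[e^\phi].\tag{2}$$
Indeed, if the divergence is finite and $r=d\rho/dG$, Jensen's inequality gives $\mathbb E_\rho[\phi-\ln r]\le\ln\mathbb E_\rho[e^\phi/r]\le\ln\mathbb E_G[e^\phi]$.

A probability $G$ on $\mathbb R^d$ satisfies a log-Sobolev inequality (LSI) with constant $\alpha>0$ if, for all smooth $f$,
$$\mathrm{Ent}_G(f^2):=\mathbb E_G[f^2\ln f^2]-\mathbb E_G[f^2]\ln\mathbb E_G[f^2]\le\frac2\alpha\,\mathbb E_G\|\nabla f\|^2 .$$

## 3 Bounds for the Gibbs algorithm

For $\gamma\ge0$ the partition function and the Gibbs posterior are
$$Z_\gamma=\mathbb E_\pi[e^{-\gamma\hat L}]\in(0,1],\qquad dG_\gamma=Z_\gamma^{-1}e^{-\gamma\hat L}\,d\pi .$$

**Definition 3.1.** Fix $0=\beta_0<\dots<\beta_K=\beta$ and stochastic algorithms $\nu_0,\dots,\nu_{K-1}$. With $b_k=\beta_{k+1}-\beta_k$, put
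$$\epsilon_k=\mathrm{KL}(\nu_k,G_{\beta_k}),\qquad \Gamma=\sum_{k=0}^{K-1}b_k\,\mathbb E_{\nu_k}[\hat L],\qquad \Delta=-\ln Z_\beta-\Gamma .$$

MMP define $\Delta$ as $\int_0^\beta\mathbb E_{G_\gamma}[\hat L]\,d\gamma-\Gamma$. This is the same quantity, because $-\ln Z_\gamma$ tends to $0$ as $\gamma\downarrow0$ and has derivative $\mathbb E_{G_\gamma}[\hat L]$ for $\gamma>0$. We make no further use of the integral.

**Lemma 3.2.** *For every loss, $\Delta\le\sum_k\epsilon_k$. In addition:*

*(i) If $\mathbb E_{G_{\beta_k}}[\hat L]\le\mathbb E_{\nu_k}[\hat L]$ for all $k$, then $\Delta\le0$.*

*(ii) If $\ell\le m$, then $\Delta\le m\sum_kb_k\sqrt{\epsilon_k/2}$.*

*(iii) If $\mathcal H=\mathbb R^d$, $\ell$ is $m$-Lipschitz in $h$, and each $G_{\beta_k}$ satisfies an LSI with constant $\alpha$, then $\Delta\le m\sum_kb_k\sqrt{2\epsilon_k/\alpha}$.*

*Proof.* For $s>0$ let $\psi_k(s)=-s^{-1}\ln\mathbb E_{G_{\beta_k}}[e^{-s\hat L}]$. Since $b_k\psi_k(b_k)=\ln Z_{\beta_k}-\ln Z_{\beta_{k+1}}$ and $Z_0=1$,
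$$\Delta=\sum_kb_k\big(\psi_k(b_k)-\mathbb E_{\nu_k}[\hat L]\big).\tag{3}$$
Inequality (2) with $\phi=-s\hat L$ gives
$$\psi_k(s)\le\mathbb E_{\nu_k}[\hat L]+\epsilon_k/s.\tag{4}$$
Taking $s=b_k$ proves the first assertion.

By Jensen's inequality, $\psi_k(b_k)\le\mathbb E_{G_{\beta_k}}[\hat L]$, so (3) gives (i). It also gives (ii), because integrating (1) over the sets $\{\hat L>u\}$, $0\le u\le m$, shows that $\mathbb E_{G_{\beta_k}}[\hat L]-\mathbb E_{\nu_k}[\hat L]\le m\sqrt{\epsilon_k/2}$.

For (iii), differentiate $\psi_k$ and apply the LSI to $f=e^{-s\hat L/2}$, for which $\|\nabla f\|\le smf/2$:
$$-\psi_k'(s)=\frac{\mathrm{Ent}_{G_{\beta_k}}(f^2)}{s^2\,\mathbb E_{G_{\beta_k}}[f^2]}\le\frac{m^2}{2\alpha}.$$
(If $\hat L$ is not smooth, the inequality passes to the limit from its mollifications, which are nonnegative, $m$-Lipschitz and uniformly convergent.) Together with (4) this gives, for every $u>0$,
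$$\psi_k(b_k)\le\psi_k(b_k+u)+\frac{m^2u}{2\alpha}\le\mathbb E_{\nu_k}[\hat L]+\frac{\epsilon_k}{u}+\frac{m^2u}{2\alpha}.$$
The infimum over $u$ of the last two terms is $m\sqrt{2\epsilon_k/\alpha}$. Substitute in (3). ∎

Parts (i) and (ii) are those of MMP's Lemma 4.4. In part (iii) they print $\frac{2m}{\alpha}\sum_kb_k\epsilon_k$, having quoted the inequality $W_2^2\le\frac2\alpha\mathrm{KL}$ of Otto and Villani (2000) without the square. That estimate is false in general (Appendix B.1). It does hold when all $b_k\ge\alpha/(2m)$, because it is then weaker than the first assertion of the lemma.

## 4 Stability of the bounds

We can now prove Theorem 4.5 of MMP. Part (i′) is what they call the amendment to (i).

**Theorem 4.1.** *Let $F:\mathcal H\times\mathcal X^n\to\mathbb R$, let $\nu$ be any stochastic algorithm, let $0<\delta<1$, and put $M=\mathbb E_{\mathbf x}\mathbb E_{h\sim\pi}[e^{F(h,\mathbf x)}]$.*

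*(i) With probability at least $1-\delta$ over $\mathbf x\sim\mu^n$ and $h\sim\nu(\mathbf x)$,*
$$F(h,\mathbf x)\le-\beta\hat L(h,\mathbf x)+\Gamma+\ln\frac M\delta+R_\infty\big(\nu(\mathbf x),G_\beta(\mathbf x)\big)+\Delta .$$

*(i′) For bounded $F$ and $\ell$, part (i) holds with $M+\frac12$ in place of $M$ and*
$$\max\Big\{0,\ \beta\|\ell\|_\infty+\|F\|_\infty+\ln\sqrt{2\,\mathrm{KL}(\nu(\mathbf x),G_\beta(\mathbf x))}\Big\}\tag{5}$$
*in place of $R_\infty$. If also $F\ge0$ and $\delta\le\frac12$, then $M$ can be left unchanged.*

*(ii) With probability at least $1-\delta$ over $\mathbf x\sim\mu^n$,*
$$\mathbb E_{\nu(\mathbf x)}[F]\le-\beta\,\mathbb E_{\nu(\mathbf x)}[\hat L]+\Gamma+\ln\frac M\delta+\mathrm{KL}\big(\nu(\mathbf x),G_\beta(\mathbf x)\big)+\Delta .$$

*In each part, $\Delta$ may be replaced by any applicable bound from Lemma 3.2.*

Part (i′) rests on a dichotomy. If $\nu(\mathbf x)$ is far from $G_\beta(\mathbf x)$, then (5) is so large that no hypothesis violates the bound. If it is close, the violating set has almost the same probability under both measures.

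*Proof.* Assume $M<\infty$, and note that a bound cannot fail at a sample where its divergence term is infinite. Write $G=G_\beta(\mathbf x)$, $\nu=\nu(\mathbf x)$ and
$$Y=Z_\beta\,e^{F+\beta\hat L},\qquad M_{\mathbf x}=\mathbb E_G[Y]=\mathbb E_\pi[e^F].$$
Then $\mathbb E_{\mathbf x}[M_{\mathbf x}]=M$, and each assertion is a bound on $\ln Y=F+\beta\hat L-\Gamma-\Delta$ or on its mean.

(ii) By (2), $\mathbb E_\nu[\ln Y]\le\mathrm{KL}(\nu,G)+\ln M_{\mathbf x}$. By Markov's inequality, $M_{\mathbf x}\le M/\delta$ with probability at least $1-\delta$.

(i) Let $R=R_\infty(\nu,G)$ and $t=M/\delta$. Markov's inequality gives
$$\nu\{Y>te^R\}\le e^R\,G\{Y>te^R\}\le M_{\mathbf x}/t.$$
Average over $\mathbf x$.

(i′) Let $C=e^{\beta\|\ell\|_\infty+\|F\|_\infty}$ and $T=\max\{1,C\sqrt{2\,\mathrm{KL}(\nu,G)}\}$. Then $Y\le C$, and (5) equals $\ln T$. For a constant $t>0$ let $B=\{h:Y>tT\}$ and $p=G(B)$. The inequalities of Markov and Pinsker give
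$$p\le \frac{M_{\mathbf x}}t,\qquad \nu(B)\le p+\frac T{2C}.\tag{6}$$
If $B$ is nonempty, then $tT<C$. So in every case $\nu(B)\le(M_{\mathbf x}+\frac12)/t$. Take $t=(M+\frac12)/\delta$ and average over $\mathbf x$.

It remains to remove the $\frac12$ when $F\ge0$ and $\delta\le\frac12$. Take $t=M/\delta$. We may assume $t<C$, since otherwise $B$ is always empty. We claim that
$$\frac{M_{\mathbf x}}t\ge\nu(B)+\frac{1/2-p}{C}.\tag{7}$$
For empty $B$ this follows from $M_{\mathbf x}\ge1$. For nonempty $B$, the bounds $Z_\beta\le Y\le CZ_\beta$ force $Y>tT/C$ everywhere. Hence
$$\frac{M_{\mathbf x}}t\ge Tp+\frac TC(1-p)=T\Big(p+\frac{1/2-p}C\Big)+\frac T{2C}.$$
The bracket is positive because $C\ge1$, so we may drop its factor $T\ge1$, and (6) gives (7). Finally, average (7) over $\mathbf x$. Since $\mathbb E_{\mathbf x}[p]\le\delta\le\frac12$, we obtain $\mathbb E_{\mathbf x}[\nu(B)]\le\delta$. ∎

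**Remarks:** 1. MMP state (i′) with $M$ unchanged for all bounded $F$ and all $\delta$. Appendix B.2 shows that neither $F\ge0$ nor $\delta\le\frac12$ can be omitted from that version, and that the added $\frac12$ cannot be lowered. Their own calculation ends with $\max\{M,1\}$ rather than $M$, and it drops an additive $\ln2$. For comparison, $M+\frac12\le\frac32\max\{M,1\}$.

2. The term (5) vanishes only when the relative entropy is exponentially small in $\beta\|\ell\|_\infty+\|F\|_\infty$. Such accuracy is unnecessary. Applying Markov's inequality and (1) to the set $\{Y>M/\delta\}$ shows that (i), with $R_\infty$ deleted, fails with probability at most
$$\delta+\mathbb E_{\mathbf x}\sqrt{\mathrm{KL}(\nu(\mathbf x),G_\beta(\mathbf x))/2}.$$
So a relative entropy of at most $2\delta^2$ gives confidence $1-2\delta$, even for unbounded $F$ and $\ell$.

3. Taking $\nu=G_\beta$ in (i) and (ii) recovers MMP's bounds for the exact Gibbs posterior, since $\Gamma+\Delta$ is their temperature integral.

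## 5 Conclusion

The stability theorem of MMP follows by applying the variational inequality at each temperature and Markov's inequality under the final Gibbs posterior. For the posterior mean, the total cost of inexact sampling is at most the sum of the relative entropies of the $K+1$ samplers to their targets, for any nonnegative loss. Obtaining useful bounds on these relative entropies for neural networks remains a separate problem, as does justifying the calibration used in MMP's experiments.

## References

Bakry, D. and Émery, M. Diffusions hypercontractives. *Séminaire de Probabilités XIX*, 1985.

Blanchard, G. and Fleuret, F. Occam's hammer. *COLT*, 2007.

Bobkov, S. G. and Götze, F. Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. *J. Funct. Anal.*, 163(1):1–28, 1999.

Boucheron, S., Lugosi, G., and Massart, P. *Concentration Inequalities*. Oxford University Press, 2013.

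Brekelmans, R., Masrani, V., Wood, F., Ver Steeg, G., and Galstyan, A. All in the exponential family: Bregman duality in thermodynamic variational inference. arXiv:2007.00642, 2020.

Catoni, O. *PAC-Bayesian Supervised Classification: The Thermodynamics of Statistical Learning*. IMS, 2007.

Dwork, C., Feldman, V., Hardt, M., Pitassi, T., Reingold, O., and Roth, A. Generalization in adaptive data analysis and holdout reuse. *NeurIPS*, 2015.

Dziugaite, G. K. and Roy, D. M. Data-dependent PAC-Bayes priors via differential privacy. *NeurIPS*, 2018.

Kirkwood, J. G. Statistical mechanics of fluid mixtures. *J. Chem. Phys.*, 3:300–313, 1935.

Liu, Y., Fan, Y., and Gündüz, D. Tighter information-theoretic generalization bounds via a novel class of change of measure inequalities. arXiv:2602.07999, 2026.

Masrani, V., Le, T. A., and Wood, F. The thermodynamic variational objective. *NeurIPS*, 2019.

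Maurer, A. Generalization of the Gibbs algorithm with high probability at low temperatures. arXiv:2502.11071, 2025.

Maurer, A., Mirzaei, E., and Pontil, M. Generalization of Gibbs and Langevin Monte Carlo algorithms in the interpolation regime. arXiv:2510.06028, 2025. Statement numbers refer to the ICML 2026 version.

Neal, R. M. Annealed importance sampling. *Statistics and Computing*, 11:125–139, 2001.

Otto, F. and Villani, C. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.*, 173(2):361–400, 2000.

Rivasplata, O., Kuzborskij, I., Szepesvári, C., and Shawe-Taylor, J. PAC-Bayes analysis beyond the usual bounds. *NeurIPS*, 2020.

Ujváry, S., Flamich, G., Fortuin, V., and Hernández-Lobato, J. M. Estimating optimal PAC-Bayes bounds with Hamiltonian Monte Carlo. arXiv:2310.20053, 2023.

Zimmermann, H., Wu, H., Esmaeili, B., and van de Meent, J.-W. Nested variational inference. arXiv:2106.11302, 2021.

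## Appendix

## A Table of notation

| Notation | Meaning | Section |
|---|---|---|
| $\pi$, $\hat L$ | prior, training error | 2 |
| $\mathrm{KL}$, $R_\infty$ | relative entropy, Rényi divergence of infinite order | 2 |
| $Z_\gamma$, $G_\gamma$ | partition function, Gibbs posterior | 3 |
| $b_k$, $\epsilon_k$ | step in inverse temperature, sampling error | 3 |
| $\Gamma$, $\Delta$ | estimate of $-\ln Z_\beta$, error of this estimate | 3 |
| $M_{\mathbf x}$, $M$ | $\mathbb E_\pi[e^F]$, its mean over samples | 4 |
| $Y$ | $e^F\,d\pi/dG_\beta$ | 4 |

## B Counterexamples to the printed clauses

Both examples have $\mathcal H=\mathbb R$ and prior $\pi=\mathcal N(0,\sigma^2)$, so they lie within the setting of MMP. Nothing in them depends on the sample. Fix $0<\delta<1$.

### B.1 The Lipschitz estimate

We show that Theorem 4.1 (ii) fails if $\Delta$ is replaced by $\frac{2m}\alpha\sum_kb_k\epsilon_k$. In particular, this expression is not an upper bound on $\Delta$. Take
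$$\ell(h)=\ln(1+e^h),\quad K=1,\quad \beta=48\ln(1/\delta),\quad \nu_0=\mathcal N(-\tfrac14,\sigma^2),\quad\nu=G_\beta,\quad F=0 .$$

The loss is smooth, convex and $1$-Lipschitz. A probability density $e^{-V}$ with $V$ smooth and $V''\ge\alpha>0$ satisfies an LSI with constant $\alpha$ (Bakry and Émery, 1985). So every $G_\gamma$ satisfies one with $\alpha=\sigma^{-2}$. Since $\epsilon_0=1/(32\sigma^2)$, the printed estimate equals $\beta/16$.

As $\sigma\to0$ we have $\mathbb E_{G_\beta}[\hat L]\to\ell(0)$ and $\Gamma\to\beta\ell(-\frac14)$. Also $\ell(0)-\ell(-\frac14)>\frac1{12}$, because $\ell'>\frac13$ on $[-\frac14,0]$. The right side of (ii) therefore tends to a limit strictly below
$$-\frac\beta{12}+\frac\beta{16}+\ln\frac1\delta=0 .$$
The left side is $0$, so for small $\sigma$ the bound fails with probability one.

### B.2 The single-draw bound in relative entropy

Consider (i′) with $M+s$ in place of $M+\frac12$, where $s\ge0$. The printed clause is the case $s=0$.

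Let $\ell=0$, so that $G_\beta=\pi$ and $\Gamma=\Delta=0$. Fix $0<a<\sqrt{\delta(1-\delta)}$. For large $C$ choose a half-line $A$, and a probability $\nu$ with $d\nu/d\pi$ constant on $A$ and on its complement, such that
$$\pi(A)=\delta-a/C,\qquad\nu(A)=\delta+C^{-2}.$$
A second-order expansion of the relative entropy of two Bernoulli variables gives
$$C\sqrt{2\,\mathrm{KL}(\nu,\pi)}\longrightarrow \frac a{\sqrt{\delta(1-\delta)}}<1\qquad(C\to\infty).$$
Let $F=\ln C$ on $A$, with $|F|\le\ln C$ elsewhere. Then (5) vanishes for large $C$, and the asserted bound reads $F\le\ln((M+s)/\delta)$. If $M+s<\delta C$, it fails on all of $A$, and thus with probability $\nu(A)>\delta$.

*Signed $F$.* Put $F=-\ln C$ off $A$. Then $M=\delta C-a+o(1)$. If $s<\sqrt{\delta(1-\delta)}$, we can choose $a>s$, and the bound fails for large $C$. Thus $s=0$ fails for every $\delta$, and every $s<\frac12$ fails at $\delta=\frac12$.

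*Nonnegative $F$.* Put $F=0$ off $A$. Then $M=\delta C-a+1-\delta+o(1)$. If $\delta>\frac12$, we can choose $a>1-\delta$, and the bound with $s=0$ fails for large $C$.
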